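# How Well Can Non-Parametric Methods Learn Online?

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner cannot compete with every classifier on an arbitrary stream of examples. It can, however, hope to compete when its opponent is also charged for examples that lie within distance $r$ of the decision boundary. In this work, we ask how well, and how efficiently, this can be done in a general metric space. Existing learners either pay for a covering number, which can be exponentially too large, or run in time exponential in the packing number $\alpha$.

We settle the question for two labels with an online form of adversarial pruning. For every metric space and every $c>1$, we find the smallest $b$ for which some learner makes at most $c\cdot\mathrm{OPT}+b$ expected mistakes. Our learner attains this $b$ exactly, using one scan of a small memory per round. Consequently, the minimax regret is $\frac12\sqrt{\alpha T}\pm O(\alpha+\sqrt T)$ and is attained in polynomial time. The method extends to unknown parameters, changing classifiers and convex losses.

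## 1 Introduction

Nearest neighbors and related methods seem well suited to streams of data, since learning from an example only requires storing it. They are nevertheless fragile when the stream is arbitrary: one mislabeled example can cause every later prediction to be wrong.

Prior work suggests a natural benchmark for such streams. Montasser, Shetty and Zhivotovskiy (2025) compare the learner with the classifier that makes the fewest *robust* mistakes. Here an example counts as a mistake unless the whole ball of radius $r$ around it is labeled correctly. We study the non-parametric case, in which the comparison is with all classifiers.

Two approaches to this case are available. The first covers the space by balls of radius $r$ and learns a label for each cell. Its regret depends on the number of cells, whereas lower bounds depend on the largest number $\alpha$ of disjoint balls. In high dimension these quantities can differ exponentially. The second applies a general reduction to prediction with expert advice. This gives the right dependence on $\alpha$, but uses a number of experts that is exponential in $\alpha$. Can an efficient learner achieve the optimal guarantee?

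We answer this question using an idea from the study of adversarial examples. Bhattacharjee and Chaudhuri (2020) analyze Adversarial Pruning, which deletes as few training examples as possible so that the remaining classes are separated. Their analysis rests on two facts: no classifier makes fewer robust mistakes than the number of deleted examples, and a local rule suffices on what remains. Their algorithm needs the entire sample, and their guarantee is for independent data in the limit. We show that pruning can also be carried out one example at a time, in such a way that the deleted examples pay for the learner's mistakes.

We first consider deterministic learners. Deleting both members of a conflict as soon as it appears gives at most $2\,\mathrm{OPT}+\alpha$ mistakes, which is the best possible.

What is needed to remove the factor of two? We give each stored example a *height*, which is the probability with which the learner follows it. A new example consults its highest neighbor. If their labels agree, it is stored just above that neighbor, and otherwise both are deleted. The two members of a deleted pair then cost barely more than one mistake together. At the same time, examples at the same height form a packing. These two observations give an upper bound that matches a lower bound exactly, in every metric space.

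Thus the trade-off between the multiplicative and additive terms depends on the geometry only through $\alpha$. It is the same as for $\alpha$ isolated points, and no cover or partition of the space is needed to attain it.

### 1.1 Related Work

Adversarial Pruning is due to Yang et al. (2020), and its convergence was established by Bhattacharjee and Chaudhuri (2020). Earlier, Gottlieb, Kontorovich and Krauthgamer (2014) removed a vertex cover of the conflicting pairs to obtain a margin in a metric space. Gottlieb, Kontorovich and Nisnevitch (2014) combined this with sample compression. All of these results concern independent samples.

For online learning against a robust benchmark, the closest work is that of Montasser, Shetty and Zhivotovskiy (2025). They treat classes of any VC dimension. For the class of all classifiers, their bound is $O(\sqrt{NT})$, where $N$ is the covering number at radius $r$. Ashkezari (2026) studies a related model in which the learner's own inputs are perturbed.

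Our problem can also be viewed as learning a partial concept class of Littlestone dimension $\alpha$. The reduction of Ben-David, Pál and Shalev-Shwartz (2009), extended to partial classes by Alon et al. (2021b), gives regret $O(\sqrt{\alpha T\log T})$ with about $\sum_{j\le\alpha}\binom Tj$ experts. The logarithm was removed for total binary classes by Alon et al. (2021a), with first-order bounds given by Filmus et al. (2023). Ashkezari and Ben-David (2026) removed it for arbitrary label spaces. Since partial classes can be encoded as multiclass classes, the *order* $\sqrt{\alpha T}$ should be regarded as known when computation is unrestricted. Our contribution is a polynomial-time learner, together with the exact optimal guarantee.

Several ingredients of our algorithm have classical counterparts. Incremental condensing and editing of nearest neighbor rules go back to Hart (1968) and Aha, Kibler and Albert (1991). Cancelling pairs with different labels is the principle behind the majority vote algorithm of Boyer and Moore (1991), and behind the maximal matching approximation to vertex cover. Heights resemble prices in the auction algorithm of Bertsekas (1988). On a single point, our rule is essentially online gradient descent (Zinkevich, 2003). The question of which pairs $(c,b)$ are achievable follows Vovk (1998), and our lower bounds use standard random walk adversaries.

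## 2 Preliminaries

### 2.1 Setting

Let $(\mathcal X,\rho)$ be a non-empty metric space, fix a radius $r$, and let $B(x,r)$ be the closed ball around $x$. Labels lie in $\{\pm1\}$ unless we say otherwise. In round $t$, the learner receives $x_t$, predicts $\hat y_t$, and then observes $y_t$. It is not told the length of the sequence.

**Definition 1.** (Mistakes) For a sequence $S=((x_1,y_1),\dots,(x_T,y_T))$, the **expected number of mistakes** is
$$M(S)=\sum_{t=1}^T \mathbb P[\hat y_t\ne y_t],$$
where the probability is over the learner's randomness.

**Definition 2.** (Astuteness) A classifier $f$ is **astute** at $(x,y)$ if $f(z)=y$ for every $z\in B(x,r)$.

### 2.2 Notions of Optimality

Two examples constrain each other when their balls meet. This leads to our measure of complexity.

**Definition 3.** (Packing number) Points $x,x'$ are **close** if $B(x,r)\cap B(x',r)\neq\emptyset$. For $A\subseteq\mathcal X$, the **packing number** $\alpha(A)$ is the largest size of a subset of $A$ in which no two points are close.

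We write $\alpha=\alpha(\mathcal X)$. For a sequence $S$, or a set $G$ of its indices, $\alpha(S)$ and $\alpha(G)$ refer to the corresponding points. In a normed space, two points are close exactly when their distance is at most $2r$.

**Definition 4.** (Pruning number) Two examples **conflict** if their points are close and their labels differ. A set of indices is **separated** if no two of its examples conflict. We let $\mathrm{OPT}(S)$ be the smallest number of indices whose deletion leaves a separated set.

The following form of the pruning principle shows that this is the benchmark from the introduction.

**Lemma 5.** *$\mathrm{OPT}(S)$ is the minimum, over all classifiers $f$, of the number of rounds $t$ in which $f$ is not astute at $(x_t,y_t)$.*

**Definition 6.** (Guarantees) A learner is **$(c,b)$-competitive** if $M(S)\le c\cdot\mathrm{OPT}(S)+b$ for every finite sequence $S$. The **minimax regret** and the **minimax mistake bound** are
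$$R_T=\inf\ \sup_{|S|=T}\big(M(S)-\mathrm{OPT}(S)\big),\qquad M_k^*=\inf\ \sup_{\mathrm{OPT}(S)\le k}M(S).$$
The infima range over all learners, which may depend on $T$ and on $k$ respectively.

### 2.3 Non-parametric Learners

The two most familiar non-parametric methods fail in different ways.

**Example 1.** In Euclidean space $\mathbb R^T$, present the origin with label $-1$, followed by $re_2,\dots,re_T$ with label $+1$. All these points are close, so $\alpha(S)=\mathrm{OPT}(S)=1$. The nearest earlier point is always the origin. The nearest neighbor rule therefore makes at least $T-1$ mistakes.

**Example 2.** Let $\mathcal X=\{\pm1\}^d$ with the Hamming distance, where $4$ divides $d$, and let $r=d/4$. Points that are not close have a negative inner product. At most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products, so $\alpha\le d+1$.

A *histogram learner* fixes a partition of $\mathcal X$. Its prediction depends only on the current cell and on the labels previously seen in that cell. There are two cases.

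1. Some cell contains two points that are not close. Give them opposite labels, and present one of them at random in each round. Then $\mathrm{OPT}=0$, but the learner errs with probability $1/2$ in every round.
2. Every cell has diameter at most $2r$. Kleitman (1966) showed that a subset of the cube of diameter at most $2r<d$ is no larger than a ball of radius $r$. By Hoeffding's inequality, there are then at least $e^{d/8}$ cells. Present one point from each, all with the same label. For one of the two labels, the learner makes at least $e^{d/8}/2$ expected mistakes, although $\mathrm{OPT}=0$.

## 3 Warm Up: Deterministic Learners

Example 1 suggests that a learner should discard examples that mislead it. It cannot tell which member of a conflict is at fault, but it can afford to discard both.

The learner **GreedyPrune** keeps a memory of examples, which is initially empty. If no stored point is close to $x_t$, it predicts a default label and then stores $(x_t,y_t)$. Otherwise, it predicts the label of a close stored example, and deletes that example if the prediction is wrong. In this second case, it does not store $(x_t,y_t)$.

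**Theorem 7.** *For any label set, GreedyPrune stores at most $\alpha(S)$ examples and satisfies*
$$M(S)\le 2\,\mathrm{OPT}(S)+\alpha(S).$$
*Conversely, suppose that there are at least two labels and $\alpha<\infty$. For every deterministic learner and every integer $k\ge0$, some sequence has $\mathrm{OPT}(S)\le k$ and $M(S)\ge 2k+\alpha$.*

Any further improvement must therefore use randomization. Guessing at random when no stored point is close reduces the factor to $3/2$, which still allows linear regret.

## 4 Randomized Learners

GreedyPrune trusts a stored example completely from the moment it arrives. We now let this trust grow gradually.

### 4.1 Online Pruning

Each stored example $i$ occupies an interval $I_i=[b_i,h_i)\subseteq[0,1)$. We call $b_i$ its *base* and $h_i$ its *height*. The interval never changes while the example is stored. We state the algorithm for any finite number $K\ge2$ of labels.

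---

**Algorithm 1: OnlinePrune**

**Input:** step sizes $\lambda_t>0$. The memory is initially empty.

In round $t$:

1. Among the stored examples close to $x_t$, let $i$ be one of greatest height. Call it the *guide*, and set $h=h_i$. If there is no such example, set $h=0$.
2. With probability $h$, predict $y_i$. Otherwise, predict a uniformly random label.
3. Observe $y_t$.
   - **Prune:** if there is a guide and $y_i\ne y_t$, delete $i$ and discard $t$.
   - **Store:** otherwise, if $h<1$, store $t$ with $I_t=[h,\min\{1,h+\lambda_t\})$.
   - **Idle:** otherwise, leave the memory unchanged.

---

Ties are broken by a fixed rule, so the memory does not depend on the random predictions. Each round takes one closeness test per stored example.

Why does this work? With two labels, an example stored at base $b$ was misclassified with probability $(1-b)/2$. The example that later prunes it is misclassified with probability at most $(1+b+\lambda)/2$. The base cancels, and the pair costs at most $1+\lambda/2$. Every classifier fails to be astute on at least one member of that pair.

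### 4.2 Mistake Guarantees

Write $(u)_+=\max\{u,0\}$, and for $\lambda>0$ let
$$\Phi(\lambda)=\sum_{j\ge0}(1-j\lambda)_+ .$$
Comparing the sum with an integral gives $\Phi(\lambda)\le 1+\frac1{2\lambda}$.

**Theorem 8.** *Run OnlinePrune with $K$ labels and constant step size $\lambda$. For every sequence $S$ of length $T$ and every separated set $G$ of its indices,*
$$M(S)\le\Big(2-\frac2K+\frac\lambda K\Big)(T-|G|)+\Big(1-\frac1K\Big)\Phi(\lambda)\,\alpha(G).$$
*In particular, for two labels,*
$$M(S)\le\Big(1+\frac\lambda2\Big)\mathrm{OPT}(S)+\frac{\Phi(\lambda)}2\,\alpha(S).$$
*The memory never holds more than $\lceil1/\lambda\rceil\,\alpha(S)$ examples.*

**Remarks:**

1. Only the examples in $G$ contribute to the packing number in the first bound. The others may be scattered arbitrarily, and $\mathcal X$ need not be totally bounded.
2. The proofs of Theorems 7–9, Corollary 10 and Theorem 11 use only that closeness is reflexive and symmetric. They therefore apply to arbitrary perturbation sets, and to the relation $\rho(x,x')\le2r$ in any metric or semimetric space.

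Could a different learner, perhaps an inefficient one, do better? Our main result shows that with two labels it cannot, even by a constant.

**Theorem 9.** *Let $\mathcal X$ be any metric space with $\alpha<\infty$. A $(c,b)$-competitive learner exists if and only if $c>1$ and*
$$b\ \ge\ \frac\alpha2\sum_{j\ge0}\big(1-2(c-1)j\big)_+ .$$
*Whenever one exists, OnlinePrune with $\lambda=2(c-1)$ is $(c,b)$-competitive.*

For example, if $c=1+\frac1{2J}$ for a positive integer $J$, the smallest possible $b$ is $\alpha(J+1)/4$. The algorithm does not need to know $\alpha$ to attain it.

Tuning the step size gives the minimax rates with their leading constants.

**Corollary 10.** *Let $\alpha<\infty$.*

1. *If $T\ge\alpha$, then $R_T\ge\frac14\sqrt{\alpha T}$ and*
$$\tfrac12\big(\sqrt{\alpha T}-\alpha-\sqrt T\big)\le R_T\le\tfrac12\big(\sqrt{\alpha T}+\alpha\big).$$
2. *If $k\ge\alpha/2$ is an integer, then*
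$$k+R_{2k}\le M_k^*\le k+\sqrt{\alpha k/2}+\alpha/2 .$$
*Hence $M_k^*=k+\sqrt{\alpha k/2}\pm O(\alpha+\sqrt k)$.*

*OnlinePrune attains both upper bounds. In the first case, it makes at most $2\sqrt{\alpha T}$ closeness tests per round.*

This tuning requires $\alpha$, which can be hard to compute. We next show that the algorithm can tune itself from its own memory. At the start of round $t$, let $m_t$ be the number of prunings so far. Let $w_t$ be the largest number of stored intervals that share a point, with $w_t=0$ for an empty memory.

**Theorem 11.** *With $\lambda_t=\sqrt{(w_t+1)/(m_t+1)}$, OnlinePrune satisfies, for every sequence $S$,*
$$M(S)\le \mathrm{OPT}(S)+\tfrac94\sqrt{\alpha(S)\,\mathrm{OPT}(S)}+\alpha(S).$$
*It stores at most $\alpha(S)+2\sqrt{\alpha(S)(\mathrm{OPT}(S)+1)}$ examples.*

The number $w_t$ can be found by sorting the endpoints of the stored intervals. The only input to this version of the algorithm is the radius.

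For independent data, we obtain a one-pass learner with a finite sample guarantee. We assume here that the relevant events are measurable.

**Corollary 12.** *Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $\eta=\inf_f\mathbb P_{\mathcal D}[f\text{ is not astute at }(x,y)]$. One pass of OnlinePrune over $n$ independent examples yields a classifier $g$ with*
$$\mathbb E\,\mathbb P_{\mathcal D}[g(x)\ne y]\le\eta+\tfrac94\sqrt{\frac{\alpha\eta}n}+\frac\alpha n .$$

### 4.3 Changing Classifiers and Convex Losses

Because OnlinePrune forgets, it can also follow a classifier that changes over time. We measure a change by the packing number of the region it affects.

**Theorem 13.** *Let $f_1,\dots,f_T$ be any classifiers, and let $L$ count the rounds $t$ in which $f_t$ is not astute at $(x_t,y_t)$. Let $\Delta_t$ be the set of $x$ such that $f_{t-1}$ and $f_t$ differ somewhere on $B(x,r)$, and let $P=\sum_{t=2}^T\alpha(\Delta_t)$. For every positive integer $J$, OnlinePrune with $\lambda=1/J$ satisfies*
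$$M(S)\le\Big(1+\frac1{2J}\Big)(L+JP)+\frac{J+1}4\,\alpha(S).$$

For a suitable $J$, this is $L+O\big(\sqrt{(\alpha+P)L}+\alpha+P\big)$, with no dependence on $T$.

Finally, suppose that the learner predicts a number $p_t\in[-1,1]$ and then observes a convex, $1$-Lipschitz loss $\ell_t$. We predict $p_t=hy_i$, or $0$ if there is no guide. We then take a subgradient $g_t\in[-1,1]$ of $\ell_t$ at $p_t$. With probability $|g_t|$, we perform step 3 with the label $y_t=-\operatorname{sign}(g_t)$. Otherwise, we leave the memory unchanged.

**Theorem 14.** *Let $T\ge\alpha$ and $\lambda=\sqrt{\alpha/T}$. For every fixed sequence $(x_t,\ell_t)_{t\le T}$ and every $f:\mathcal X\to[-1,1]$,*
$$\mathbb E\sum_{t=1}^T\ell_t(p_t)\le\sum_{t=1}^T\sup_{z\in B(x_t,r)}\ell_t(f(z))+\sqrt{\alpha T}+\alpha .$$
*No learner can replace the last two terms by a quantity smaller than $\sqrt{\alpha T}-\alpha-\sqrt T$.*

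## 5 Validation

Our guarantees hold at every sequence length, so they can be illustrated by direct calculation. We do so here in place of experiments.

### 5.1 Setup

Let $\mathcal X=[0,2]$ and $r=1/2$. Points are close when their distance is at most $1$, and so $\alpha=2$. With $\lambda=1/2$, Theorem 8 gives $M\le\frac54\mathrm{OPT}+\frac32$.

### 5.2 Results

| $t$ | $(x_t,y_t)$ | Guide | Error probability | Action |
|---|---|---|---|---|
| 1 | $(0,+)$ | none | $1/2$ | store on $[0,\frac12)$ |
| 2 | $(0.5,+)$ | 1 | $1/4$ | store on $[\frac12,1)$ |
| 3 | $(2,-)$ | none | $1/2$ | store on $[0,\frac12)$ |
| 4 | $(1.25,-)$ | 2 | $1$ | prune 2 and 4 |
| 5 | $(0.25,+)$ | 1 | $1/4$ | store on $[\frac12,1)$ |
| 6 | $(1.75,-)$ | 3 | $1/4$ | store on $[\frac12,1)$ |

Deleting example 4 separates the sequence, so $\mathrm{OPT}=1$. The error probabilities sum to $11/4$, and the bound holds with equality.

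### 5.3 Discussion

The advantage over partitioning appears in high dimension. Take Example 2 with $d=200$ and $r=50$. Every histogram learner makes more than $3\cdot10^{10}$ expected mistakes on some sequence with $\mathrm{OPT}=0$. OnlinePrune with $\lambda=0.1$ stores at most $2010$ examples, and makes at most $1.05\,\mathrm{OPT}+553$ expected mistakes on every sequence.

## 6 Conclusion

We have determined which competitive guarantees are possible for online binary classification against the best robust classifier. The answer depends only on the packing number, and an online form of adversarial pruning attains every possible guarantee in polynomial time.

For $K\ge3$ labels, our deterministic bound remains optimal, but our randomized learner only approaches the factor $2-2/K$. We do not know whether an efficient learner can achieve regret of order $\sqrt{\alpha T}$ in that case.

## References

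Aha, D., Kibler, D., and Albert, M. Instance-based learning algorithms. *Machine Learning*, 1991.

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021a.

Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021b.

Ashkezari, S. Robust online learning. arXiv:2602.06775, 2026.

Ashkezari, S. and Ben-David, S. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Bertsekas, D. The auction algorithm: a distributed relaxation method for the assignment problem. *Annals of Operations Research*, 1988.

Bhattacharjee, R. and Chaudhuri, K. When are non-parametric methods robust? *ICML*, 2020.

Boyer, R. and Moore, J S. MJRTY: a fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

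Filmus, Y., Hanneke, S., Mehalel, I., and Moran, S. Optimal prediction using expert advice and randomized Littlestone dimension. *COLT*, 2023.

Gottlieb, L.-A., Kontorovich, A., and Krauthgamer, R. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 2014.

Gottlieb, L.-A., Kontorovich, A., and Nisnevitch, P. Near-optimal sample compression for nearest neighbors. *NIPS*, 2014.

Hart, P. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 1968.

Kleitman, D. On a combinatorial conjecture of Erdős. *Journal of Combinatorial Theory*, 1966.

Montasser, O., Shetty, A., and Zhivotovskiy, N. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. 2025.

Vovk, V. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 1998.

Yang, Y.-Y., Rashtchian, C., Wang, Y., and Chaudhuri, K. Robustness for non-parametric classification: a generic attack and defense. *AISTATS*, 2020.

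Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs for Deterministic Learners

For either algorithm, we call $(i,t)$ a *pruned pair* if example $i$ is deleted in round $t$. The two examples in such a pair conflict. Different pairs are disjoint, because $i$ is deleted only once and $t$ is never stored. A separated set omits at least one member of each pair. Therefore the total number $m$ of pruned pairs satisfies
$$m\le\mathrm{OPT}(S).\tag{1}$$

*Proof.* (**Lemma 5**) A classifier cannot be astute at two conflicting examples, since it would give both labels to a point in the intersection of their balls. The indices at which it is astute thus form a separated set.

Conversely, let $G$ be separated. Set $f=y_t$ on $B(x_t,r)$ for each $t\in G$, and extend $f$ arbitrarily. Separation makes $f$ well defined, and $f$ is astute at every example in $G$. ∎

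*Proof.* (**Theorem 7**) A point is stored only if no stored point is close to it. Hence the memory has size at most $\alpha(S)$. Every mistake occurs in a round that stores or deletes an example. Each such round belongs to a pruned pair or to the final memory. By (1),
$$M(S)\le 2m+\alpha(S)\le2\,\mathrm{OPT}(S)+\alpha(S).$$

For the converse, fix two labels and $\alpha$ points, no two of which are close. Present the first point $2k+1$ times and every other point once. In each round, reveal one of the two labels that differs from the prediction. The learner makes $2k+\alpha$ mistakes. Deleting the minority label at the first point removes at most $k$ examples and separates the sequence. ∎

## B Proofs for Randomized Learners

All our upper bounds rest on the next two lemmas, which hold for arbitrary step sizes.

**Lemma 15.** *If two examples are in memory at the same time and their points are close, then their intervals are disjoint. Consequently, for every $u\in[0,1)$ and $A\subseteq\mathcal X$, at most $\alpha(A)$ stored examples $i$ have $x_i\in A$ and $u\in I_i$.*

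*Proof.* Let the examples be $i<t$. Deleted examples never return, so $i$ was in memory in round $t$. It was a candidate for the guide, and therefore $b_t\ge h_i$. The second claim follows from the definition of $\alpha(A)$, since every point is close to itself. ∎

**Lemma 16.** *Let $V$ be the final memory, and let $W$ be the set of examples that were stored and later deleted, so that $|W|=m$. With $K$ labels,*
$$M(S)\le\Big(2-\frac2K\Big)m+\frac1K\sum_{i\in W}|I_i|+\Big(1-\frac1K\Big)\sum_{i\in V}(1-b_i).$$

*Proof.* In an idle round, the guide has height $1$ and the correct label, so the error probability is $0$.

If round $i$ stores its example, only the uniform guess can be wrong. The error probability is then $(1-b_i)(1-1/K)$.

If round $t$ prunes $i$, the guide is wrong, and the error probability is
$$h_i+(1-h_i)\Big(1-\frac1K\Big)=1-\frac1K+\frac{h_i}K .$$
The two rounds of a pruned pair $(i,t)$ therefore contribute
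$$2-\frac2K+\frac{h_i}K-\Big(1-\frac1K\Big)b_i\ \le\ 2-\frac2K+\frac{h_i-b_i}K,$$
where we used $K\ge2$. Every round that is not idle belongs either to exactly one pruned pair or to $V$. Summing proves the claim. ∎

*Proof.* (**Theorem 8**) By induction on the round, every base equals $j\lambda$ for an integer $j\ge0$ with $j\lambda<1$. There are $\lceil1/\lambda\rceil$ such values. By Lemma 15, at most $\alpha(S)$ stored examples have any given base. This proves the memory bound.

Similarly, at most $\alpha(G)$ members of $V\cap G$ have base $j\lambda$. Hence
$$\sum_{i\in V\cap G}(1-b_i)\le\Phi(\lambda)\,\alpha(G).\tag{2}$$
Inequality (2) holds for every set $G$ of indices, whether or not it is separated.

Let $c=2-2/K+\lambda/K$. We have $|I_i|\le\lambda$ and $c\ge1$. Lemma 16 and (2) give
$$M(S)\le c\,\big(m+|V\setminus G|\big)+\Big(1-\frac1K\Big)\Phi(\lambda)\,\alpha(G).$$
Since $G$ is separated, each pruned pair has a member outside $G$. The pairs are disjoint from each other and from $V$. Thus $m+|V\setminus G|\le T-|G|$, which gives the first bound. Taking $K=2$ and a largest separated set $G$ gives the second. ∎

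For the lower bounds, we use the following random sequence. Fix a positive integer $J$ and points $v_1,\dots,v_\alpha$, no two of which are close. Present $v_1$ with independent uniform labels until their sum reaches $\pm J$. Then do the same with $v_2$, and so on. Let $\tau$ be the total number of rounds.

The time for a simple random walk to reach $\pm J$ from $0$ has mean $J^2$ and variance $\frac23J^2(J^2-1)$. Therefore
$$\mathbb E\tau=\alpha J^2,\qquad\operatorname{Var}\tau\le\tfrac23\alpha J^4.\tag{3}$$
Whether round $t$ takes place, and which point it presents, are determined by earlier labels. Given that the round takes place, every learner errs in it with probability $1/2$.

*Proof.* (**Theorem 9**) Sufficiency is Theorem 8 with $\lambda=2(c-1)$.

For necessity, run a $(c,b)$-competitive learner on the sequence above, which is finite almost surely. We have $\mathbb E M(S)=\mathbb E\tau/2=\alpha J^2/2$. An optimal pruning deletes the minority label at each point, so $\mathrm{OPT}(S)=(\tau-\alpha J)/2$. Taking expectations in the competitive guarantee gives
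$$b\ge\frac{\alpha J^2}2-c\,\frac{\alpha J(J-1)}2=\frac\alpha2\sum_{j=0}^{J-1}\big(1-2(c-1)j\big).$$
If $c\le1$, the right side is unbounded in $J$. If $c>1$, choose $J$ so that the sum contains exactly the positive terms. ∎

*Proof.* (**Corollary 10**) *Upper bounds.* By Theorem 8 and $\Phi(\lambda)\le1+1/(2\lambda)$,
$$M(S)-\mathrm{OPT}(S)\le\frac\lambda2\mathrm{OPT}(S)+\frac\alpha{4\lambda}+\frac\alpha2 .$$
Deleting the less frequent label shows that $\mathrm{OPT}(S)\le T/2$. For part 1, take $\lambda=\sqrt{\alpha/T}$. The memory then has size at most $\alpha\lceil\sqrt{T/\alpha}\rceil\le2\sqrt{\alpha T}$. For part 2, take $\lambda=\sqrt{\alpha/(2k)}$.

*Lower bounds in part 1.* Use the random sequence with $J=\lceil\sqrt{T/\alpha}\rceil$, stopped after $\sigma=\min\{\tau,T\}$ rounds. Let $Z_j$ be the sum of the labels shown at $v_j$ in these rounds. If $\sigma<T$, fill the remaining rounds with $v_1$ and its majority label. Then
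$$\mathrm{OPT}(S)=\tfrac12\Big(\sigma-\sum_j|Z_j|\Big),\qquad\mathbb E M(S)\ge\tfrac12\mathbb E\sigma .$$
Each of the first $\sigma$ rounds increases the sum of the squared label sums by $1$ in conditional expectation. Thus $\mathbb E\sum_jZ_j^2=\mathbb E\sigma$. Since $|Z_j|\le J$, we obtain
$$R_T\ge\tfrac12\,\mathbb E\sum_j|Z_j|\ge\frac{\mathbb E\sigma}{2J}.$$
Because $\mathbb E\tau\ge T$, we have $\sigma\ge T-(\mathbb E\tau-\tau)_+$. By (3),
$$\mathbb E(\mathbb E\tau-\tau)_+=\tfrac12\mathbb E|\tau-\mathbb E\tau|\le J^2\sqrt{\alpha/6}.$$
It follows that $R_T\ge T/(2J)-J\sqrt{\alpha/24}$. Using $J\le\sqrt{T/\alpha}+1$ and $T\ge\alpha$, we have
$$\frac T{2J}\ge\tfrac12\big(\sqrt{\alpha T}-\alpha\big),\qquad J\sqrt{\alpha/24}\le\sqrt{T/6}\le\tfrac12\sqrt T .$$
This proves the displayed lower bound.

For the other lower bound, instead give each $v_j$ exactly $n=\lfloor T/\alpha\rfloor\ge T/(2\alpha)$ uniform labels, and fill the remaining rounds as before. Khintchine's inequality gives $\mathbb E|Z_j|\ge\sqrt{n/2}$. Hence $R_T\ge\frac\alpha2\sqrt{n/2}\ge\frac14\sqrt{\alpha T}$.

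*Lower bound in part 2.* Suppose that a learner makes at most $k+g$ expected mistakes whenever $\mathrm{OPT}\le k$. Let $S$ have length $2k$, so that $k'=\mathrm{OPT}(S)\le k$. Choose an example $(x,y)$ in a largest separated set. Extend $S$ by copies of $x$ with uniform labels, until the label $-y$ has appeared $k-k'$ more times.

The extended sequence has $\mathrm{OPT}\le k$. The extension lasts $2(k-k')$ rounds in expectation, and so adds $k-k'$ expected mistakes. Therefore $M(S)+k-k'\le k+g$, or $M(S)-\mathrm{OPT}(S)\le g$. Since $S$ was arbitrary, $g\ge R_{2k}$. ∎

*Proof.* (**Theorem 11**) Let $S$ be non-empty, and write $a=\alpha(S)\ge1$. By Lemma 15, $w_t\le a$, and the stored intervals always have total length at most $a$. We bound the two sums in Lemma 16.

*The final memory.* Fix $u\in[0,1)$, and list the examples $i\in V$ with $u\in I_i$ in order of arrival. There are at most $a$ of them. When the $j$-th arrived, the previous $j-1$ were in memory. Its step size was therefore at least $\sqrt{j/(m+1)}$. This gives
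$$\sum_{i\in V:\,u\in I_i}\frac1{\lambda_i}\le\sum_{j=1}^a\sqrt{\frac{m+1}j}\le2\sqrt{a(m+1)}.\tag{4}$$

Every stored example satisfies
$$1-b_i\le\int_{I_i}\Big(1+\frac{1-u}{\lambda_i}\Big)\,du .$$
Indeed, if $h_i=1$, then $|I_i|=1-b_i$. Otherwise $|I_i|=\lambda_i$, and the integral equals $1-b_i+\lambda_i/2$. Summing over $V$ and applying (4), we get
$$\sum_{i\in V}(1-b_i)\le a+\sqrt{a(m+1)}\le2a+\sqrt{am}.\tag{5}$$

*The deleted examples.* Fix $s\in(0,1)$, and call an example *long* if it was stored with an interval of length greater than $s$. Suppose that there is a long example, and let $t$ be the last one. Then $\lambda_t>s$, so
$$m_t<\frac{a+1}{s^2}\le\frac{2a}{s^2}.$$
Every long example was either deleted before round $t$ or is in memory just after it. There are at most $m_t$ of the first kind. There are at most $a/s\le a/s^2$ of the second kind, by the bound on total length. Thus at most $3a/s^2$ examples are long, and
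$$\sum_{i\in W}|I_i|\le\int_0^\infty\min\Big\{m,\frac{3a}{s^2}\Big\}\,ds=2\sqrt{3am}.\tag{6}$$

Substituting (5) and (6) into Lemma 16 with $K=2$ gives
$$M(S)\le m+\big(\sqrt3+\tfrac12\big)\sqrt{am}+a .$$
The mistake bound follows from (1) and $\sqrt3+\frac12<\frac94$.

Finally, the stored intervals of height $1$ share a point, so there are at most $a$ of them. Every other stored interval has length $\lambda_i$. Integrating (4) over $u$ shows that there are at most $2\sqrt{a(m+1)}$ of these. Applying this to every prefix of $S$, together with (1), proves the memory bound. ∎

*Proof.* (**Corollary 12**) Use the step sizes of Theorem 11. Let $q_t(x)$ be the probability that the algorithm would predict $+1$ at $x$ in round $t$. This function depends only on the first $t-1$ examples. Draw $t$ uniformly from $\{1,\dots,n\}$ and $\theta$ uniformly from $(0,1)$, and let $g(x)=+1$ exactly when $q_t(x)\ge\theta$.

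The expected error of $g$ is $\mathbb E M(S)/n$. By Lemma 5, $\mathbb E\,\mathrm{OPT}(S)\le n\eta$. The result follows from Theorem 11 and Jensen's inequality. ∎

## C Proofs for Changing Classifiers and Convex Losses

*Proof.* (**Theorem 13**) We have $\Phi(1/J)=(J+1)/2$. Lemma 16 and (2), with $G$ equal to the set of all indices, give
$$M(S)\le\Big(1+\frac1{2J}\Big)m+\frac{J+1}4\,\alpha(S).$$
It remains to show that $m\le L+JP$.

At most $L$ pruned pairs contain a round counted by $L$. Let $(i,t)$ be any other pair, and choose $z\in B(x_i,r)\cap B(x_t,r)$. Then $f_i(z)=y_i\neq y_t=f_t(z)$. Hence $f_{u-1}(z)\ne f_u(z)$ for some round $u$ with $i<u\le t$. At the start of round $u$, example $i$ is in memory, and $x_i\in\Delta_u$. Charge the pair to $u$.

There are $J$ possible bases. By Lemma 15, the memory at that time holds at most $J\alpha(\Delta_u)$ examples with points in $\Delta_u$. Summing over $u$ shows that at most $JP$ pairs are charged. ∎

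*Proof.* (**Theorem 14**) If $g_t=0$, set $y_t=+1$. Define
$$a_t=\inf_{z\in B(x_t,r)}y_tf(z)\in[-1,1].$$
For every $z\in B(x_t,r)$, convexity gives
$$\ell_t(p_t)-\ell_t(f(z))\le g_t\big(p_t-f(z)\big)=|g_t|\,y_t\big(f(z)-p_t\big).$$
Taking the infimum over $z$, we obtain
$$\ell_t(p_t)-\sup_{z\in B(x_t,r)}\ell_t(f(z))\le|g_t|\,(a_t-y_tp_t).$$

Call a round *active* if step 3 is performed. The quantities $p_t,g_t,y_t,a_t$ are determined before this choice is made, and the round is active with probability $|g_t|$. The expected regret is therefore at most
$$\mathbb E\sum_{t\text{ active}}(a_t-y_tp_t).$$

The active rounds form an ordinary run of OnlinePrune, and we bound the sum for every such run.

- An idle round has $y_tp_t=1$, so it contributes at most $0$.
- A round $i\in V$ has $y_ip_i=b_i$, so it contributes at most $1-b_i$.
- A pruned pair $(i,t)$ has $y_ip_i=b_i$ and $y_tp_t=-h_i$. Its labels are opposite and its balls share a point, so $a_i+a_t\le0$. The pair contributes at most $h_i-b_i\le\lambda$.

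There are at most $T/2$ pairs. By (2), the sum is at most
$$\frac{\lambda T}2+\alpha\,\Phi(\lambda)\le\frac{\lambda T}2+\frac\alpha{2\lambda}+\alpha=\sqrt{\alpha T}+\alpha .$$

For the lower bound, take $\ell_t(p)=1-y_tp$ with $y_t\in\{\pm1\}$. This is twice the error probability of a learner that predicts $+1$ with probability $(1+p)/2$. By Lemma 5, some $f:\mathcal X\to\{\pm1\}$ has total robust loss $2\,\mathrm{OPT}(S)$. Every learner thus has worst-case regret at least $2R_T$, and Corollary 10 completes the proof. ∎
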